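\documentclass{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kn}[1]{\|#1\|_{(k)}}
\newcommand{\pn}[1]{\|#1\|_{\sim}}
\newcommand{\Ln}[1]{\|#1\|_{L_\ell}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Near-Optimal Sparse Singular Value Certificates for Corrupted Sub-Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The sparse singular value of a data matrix measures how much of the second moment in one direction can be carried by an $\eta$ fraction of the samples. Certifying that it is small is a basic step in robust estimation. We determine, up to logarithmic factors, the best bound that can be certified efficiently from $n$ sub-Gaussian samples in $\R^d$. For every $\eta$ and all polynomially related $n\ge d$, it is
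\[
\frac dn+\inf_{s\in\{1,2,\dots\}}\eta^{1-1/s}\max\{1,d^s/n\}^{1/(2s)}.
\]
A sum-of-squares relaxation of constant degree attains this bound, and we prove a matching lower bound against low-degree polynomials. Earlier work located, up to a factor $d^{\varepsilon}$, the sample size at which the trivial bound can first be beaten. Our result removes that factor and gives polynomial improvements for $n$ between $d^{t-1}$ and $d^t$, for every $t\ge3$. As an application, we obtain efficient estimators for the mean and covariance of corrupted sub-Gaussian data whose errors are optimal in the same sense at all of these sample sizes.
\end{abstract}
\maketitle

\section{Introduction}

Many algorithms for high-dimensional data need to confirm that no small group of samples has a large influence in any direction. The question arises in robust estimation~\cite{SCV,KSS,HL}, in sparse principal component analysis~\cite{dKNS}, and in the search for sparse vectors in a subspace~\cite{BKS,GHR}. Let $X\in\R^{n\times d}$ have rows $x_1,\dots,x_n$, and let $k=\eta n$. The relevant quantity is
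\begin{equation}\label{eq:S}
S_k(X)=\max_{T\subseteq[n],\,|T|=k}\ \max_{|z|=1}\ \frac1n\sum_{i\in T}\ip{x_i}{z}^2 .
\end{equation}
Up to normalization, this is the square of the \emph{$k$-sparse singular value} of $X^\top$. In every unit direction $z$, the $k$th largest of the numbers $|\ip{x_i}{z}|$ is at most $\sqrt{S_k/\eta}$. Any $k$ samples contribute at most $\sqrt{\eta S_k}$ to the empirical mean and at most $S_k$ to the empirical second moment.

We study the case of independent centered sub-Gaussian rows, where $S_k(X)=O(d/n+\eta\log(e/\eta))$ with high probability. An algorithm that receives corrupted data cannot take this bound for granted, and checking it directly means searching over $\binom nk$ sets. A \emph{certificate} is an algorithm that outputs a valid upper bound on $S_k(X)$ for every $X$. Its quality is the size of its output on random $X$.

The operator norm certifies $S_k=O(1)$ when $n\ge d$. Moment bounds certify $S_k=O(\eta^{1-1/s})$ once $n$ is about $d^s$, and they underlie the sum-of-squares estimators of~\cite{KSS,HL,DHPTa}. Diakonikolas, Hopkins, Pensia, and Tiegel~\cite{DHPTb} showed that moments do not tell the whole story. The bound $O(1)$ can already be beaten with about $\eta^2d^{2+\varepsilon}$ samples, and they gave evidence that about $\eta^2d^2$ are needed. To our knowledge, the general question has remained open: given $n$, $d$, and $\eta$, what is the smallest bound that can be certified in polynomial time? The same is true of the smallest error with which a sub-Gaussian mean can be estimated in polynomial time from $n$ corrupted samples.

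\subsection{Contributions}
We answer both questions in terms of the rate
\begin{equation}\label{eq:rho}
\rho=\inf_{s\in\{1,2,\dots\}}\rho_s,\qquad \rho_s=\eta^{1-1/s}\max\{1,d^s/n\}^{1/(2s)} .
\end{equation}
If $d^{t-1}\le n\le d^t$ for an integer $t\ge2$, then only $s=t-1$, $s=t$, and $s\to\infty$ matter, and
\begin{equation}\label{eq:three}
\rho=\min\Big\{\eta^{1-\frac1{t-1}},\ \ \eta\sqrt d\,(\eta^2n)^{-\frac1{2t}},\ \ \eta\sqrt d\Big\}.
\end{equation}
We prove that a semidefinite program of size $n^{O(t)}$ certifies $S_k=O(d/n+\rho\log n)$ (Theorem~\ref{thm:cert}). The first and last terms of~\eqref{eq:three} are known bounds, and our contribution is the middle term. For $t=2$ it sharpens~\cite{DHPTb}: the loss $d^\varepsilon$ becomes logarithmic, with a running time that is a fixed polynomial. For every $t\ge3$ it gives a new exponent. For example, at $n=d^{5/2}$ and $\eta=1/d$, the moment and coherence certificates give about $d^{-1/2}$, while $\rho=d^{-7/12}$.

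We then turn the certificate into estimators (Theorem~\ref{thm:est}). Up to logarithmic factors, their errors are $\sqrt{d/n}+\sqrt{\eta\rho}$ for the mean and $\sqrt{d/n}+\rho$ for the covariance. Equivalently, estimating the mean to an error $\gamma$ with $\eta^{1-1/(2s)}\ll\gamma\ll\eta^{1-1/(2s-2)}$, for an integer $s\ge2$, takes
\begin{equation}\label{eq:samples}
\widetilde O\Big(\frac d{\gamma^2}+\frac{d^s\eta^{4s-2}}{\gamma^{4s}}\Big)
\end{equation}
samples. At the point where one starts to beat the fourth-moment error $\eta^{3/4}$, the second term is $\eta d^3$.

Finally, we show that all of these rates are optimal up to logarithmic factors against low-degree polynomial tests (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). This is a lower bound in a restricted model of computation, and it is the only sense in which we claim optimality. The upper bounds are unconditional.

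\subsection{Organization}
Section~\ref{sec:background} fixes notation, reviews earlier certificates and estimators, and states the probabilistic tools that we use. Section~\ref{sec:cert} defines the certificate and analyzes it. Section~\ref{sec:lower} discusses optimality and proves the lower bound. Section~\ref{sec:est} contains the application to robust estimation.

\section{Background and Related Work}\label{sec:background}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. A random vector $x$ is \emph{$\sigma$-sub-Gaussian} if $\E\exp\ip{u}{x-\E x}\le\exp(\sigma^2|u|^2/2)$ for all $u$.

Throughout, $t\ge2$ is a fixed integer, $3\le d\le n\le d^t$, and $k=\eta n\in[n]$. Constants, including those hidden by $\lesssim$, may depend on $t$ and $\sigma$. The symbols $\widetilde O$ and $\ll$ also hide powers of $\log n$. We set
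\[
\ell=4t\log d,\qquad \Ln{M}=(\E\|M\|^\ell)^{1/\ell}
\]
for a random matrix or scalar $M$. Note that $n^{1/\ell}\le e$ and $\ell\lesssim\log n\lesssim d$. As is customary, we treat a semidefinite program with a bounded feasible region as solvable in time polynomial in its size, and we do not track rounding errors.

\subsection{Certificates for Sparse Singular Values}
There are two classical approaches. The \emph{coherence} certificate bounds each inner product $\ip{x_i}{x_j}$ separately and gives $S_k=\widetilde O(d/n+\eta\sqrt d)$. The \emph{moment} certificate bounds $\sum_i\ip{x_i}{z}^{2s}$ by $\widetilde O(n+d^s)$ and applies H\"older's inequality, which gives
\begin{equation}\label{eq:moment}
S_k=\widetilde O\big(\eta^{1-1/s}\max\{1,d^s/n\}^{1/s}\big).
\end{equation}
The case $s=2$ is due to Barak et al.~\cite{BBHKSZ}; see~\cite{KSS,HL,dKNS,DHPTa} for higher moments. The rate $\rho_s$ replaces the last factor in~\eqref{eq:moment} by its square root.

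The closest work to ours is~\cite{DHPTb}. It certifies bounds on Schatten norms of $\sum_{i\in T}(x_ix_i^\top-I)$ by means of graph matrices, and applies them to robust statistics, subspace distortion, sparse principal component analysis, and $2\to p$ norms. We take from it the idea of regarding a Schatten norm as a polynomial in the indicator vector of $T$. We apply that idea to rectangular flattenings of Hermite tensors, and we remove the diagonal terms before taking the norm, as is done in spectral methods for tensor completion~\cite{MS}. One cycle of length four then suffices at every order $s$. In a different direction, \cite{GHR} trades subexponential running time for a larger dimension $d$.

\subsection{Robust Estimation}
A sample is \emph{$\eta$-corrupted} if an adversary, after seeing it, replaces at most $\eta n$ of its points. Without computational constraints, the optimal error for a sub-Gaussian mean is $\sqrt{d/n}+\eta$ up to a logarithmic factor~\cite{CGR,SCV}. Efficient algorithms come close to this rate when the covariance is known~\cite{DKKLMS,DK}. When it is unknown, they achieve error $O(\eta^{1-1/(2s)})$ from $d^{O(s)}\mathrm{poly}(1/\eta)$ samples. This was proved in~\cite{KSS,HL} for distributions with certifiably bounded moments, and in~\cite{DHPTa} for all sub-Gaussian distributions. Sample sizes below $d^2$ are studied in~\cite{DHPTb} and, for regression, in~\cite{ABCS}. Our estimators use the standard filtering scheme of~\cite{DKKLMS,SCV}, with scores supplied by the new certificate.

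\subsection{Hermite Tensors}
Let $g\sim N(0,I_d)$ and $2\le s\le t$. The Hermite tensor of order $s$ is $H_s(x)=\E_g(x+\mathrm ig)^{\otimes s}$. We write $\Phi(x)\in\R^{d\times d^{s-1}}$ for its flattening along the first mode, and $\He_s$ for the monic Hermite polynomial. Expanding $\E_g(\ip xz+\mathrm i\ip gz)^s$ shows that, as polynomials in $z$,
\begin{equation}\label{eq:hermite}
\ip{\Phi(x)^\top z}{z^{\otimes(s-1)}}=\He_s(\ip xz)\quad\text{modulo }|z|^2-1 .
\end{equation}
The triangle inequality gives $\|\Phi(x)\|_F\le\E_g|x+\mathrm ig|^s$ and $|\Phi(x)^\top z|\le\E_g[(|\ip xz|+|\ip gz|)\,|x+\mathrm ig|^{s-1}]$. Hence
\begin{equation}\label{eq:size}
\|\Phi(x)\|_F^2\le C(|x|^2+d)^s,\qquad \Phi(x)\Phi(x)^\top\preceq C(|x|^2+d)^{s-1}(xx^\top+I).
\end{equation}
For $x\sim N(0,I_d)$ and any fixed $A$, we have
\begin{equation}\label{eq:cov}
\E\ip{\Phi(x)}{A}^2\le s!\,\|A\|_F^2,\qquad \Ln{\,\|\Phi(x)\|_F}\lesssim d^{s/2}.
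\end{equation}
The first bound is the usual isometry for Hermite tensors. The second follows from~\eqref{eq:size} and $\ell\lesssim d$. We also use Gaussian hypercontractivity: a vector-valued polynomial $f$ of degree $r$ in Gaussian variables satisfies $\Ln{\,|f|\,}\le\ell^{r/2}(\E|f|^2)^{1/2}$. See~\cite{Janson} for these facts.

\subsection{Two Probabilistic Inequalities}
The first is a matrix Rosenthal inequality~\cite[Theorem A.1]{CGT}.

\begin{lemma}[\cite{CGT}]\label{lem:rosenthal}
Let $W_1,\dots,W_n$ be independent positive semidefinite random matrices of a common order at most $m$, where $m\ge3$, and let $q\ge2\log m$. For an absolute constant $C$,
\[
\Big(\E\Big\|\sum_iW_i\Big\|^{q/2}\Big)^{1/q}\le C\Big\|\sum_i\E W_i\Big\|^{1/2}+C\sqrt q\,\Big(\E\max_i\|W_i\|^{q/2}\Big)^{1/q}.
\]
\end{lemma}

The second is Talagrand's comparison theorem~\cite[Theorems 8.5.5 and 8.6.1]{Ver}, applied to the dual ball of a seminorm. Its use for transferring sum-of-squares certificates from Gaussian to sub-Gaussian data is due to~\cite{DHPTa}.

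\begin{lemma}[\cite{Ver}]\label{lem:talagrand}
Let $\mathsf N$ be a seminorm on $\R^{n\times d}$ with $\mathsf N\le\|\cdot\|_F$. Let $X$ have independent centered $\sigma$-sub-Gaussian rows, and let $G$ have independent $N(0,1)$ entries. For an absolute constant $C$ and every $u>0$, we have $\mathsf N(X)\le C\sigma(\E\,\mathsf N(G)+u)$ with probability at least $1-2e^{-u^2}$.
\end{lemma}

\section{The Sparse Singular Value Certificate}\label{sec:cert}

We encode the set $T$ in~\eqref{eq:S} by variables $w\in\R^n$ and the direction by variables $z\in\R^d$.

\begin{definition}\label{def:pe}
A \emph{pseudo-expectation} is a linear functional $\pE$ on polynomials in $(w,z)$ of degree at most $4t$ such that $\pE1=1$, $\pE P^2\ge0$ whenever $\deg P\le2t$, and $\pE[PQ]=0$ whenever $\deg(PQ)\le4t$ and $Q$ is one of
\[
w_i^2-w_i\quad(i\in[n]),\qquad \textstyle\sum_iw_i-k,\qquad |z|^2-1 .
\]
\end{definition}

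\begin{definition}[The Certificate]\label{def:cert}
For $X\in\R^{n\times d}$, let
\[
\kn X^2=\max_{\pE}\ \pE\sum_{i=1}^nw_i^2\ip{x_i}{z}^2 .
\]
The certificate outputs $\kn X^2/n$.
\end{definition}

This is the value of a semidefinite program of size $n^{O(t)}$. Its feasible region is compact and does not depend on $X$.

\begin{lemma}[Basic Properties]\label{lem:basic}
The map $X\mapsto\kn X$ is a seminorm, and $nS_k(X)\le\kn X^2\le\|X\|^2$. Moreover, $\kn{XA}\le\|A\|\,\kn X$ for $A\in\R^{d\times d}$, and $\kn{\mathbf 1u^\top}^2\le k|u|^2$ for $u\in\R^d$.
\end{lemma}

\begin{proof}
For each $\pE$ the objective is a nonnegative quadratic form in $X$, so $\kn\cdot$ is a maximum of seminorms. Evaluation at a point $(\mathbf 1_T,z)$ with $|T|=k$ and $|z|=1$ is a pseudo-expectation, which gives the lower bound. Under the constraints, $1-w_i^2=(1-w_i)^2$, so the objective is at most $\pE|Xz|^2\le\|X\|^2$. The feasible region is invariant under orthogonal changes of $z$, and every contraction is a convex combination of orthogonal matrices. This proves the bound for $XA$. Lastly, $\pE\sum_iw_i^2\ip uz^2=k\,\pE\ip uz^2\le k|u|^2$.
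\end{proof}

\subsection{Analysis of the Certificate}
By Lemma~\ref{lem:talagrand}, it is enough to treat Gaussian rows. Fix $2\le s\le t$ and write $\Phi_i=\Phi(x_i)$. For $c\in\R^n$, put $A(c)=\sum_ic_i\Phi_i$, and split
\begin{equation}\label{eq:split}
A(c)A(c)^\top=B(c)+\sum_ic_i^2\Phi_i\Phi_i^\top,\qquad B(c)=\sum_{i\ne j}c_ic_j\Phi_i\Phi_j^\top .
\end{equation}
The moment certificate corresponds to bounding the whole product by about $(n+d^s)|c|^2$. Lemmas~\ref{lem:stack} and~\ref{lem:offdiag} show that the off-diagonal part is only about $(n+\sqrt{nd^s})|c|^2$. In Lemma~\ref{lem:many}, we choose $c$ so that the diagonal part can be absorbed into the quantity being bounded. This covers $k\ge\sqrt n$, and Lemma~\ref{lem:few} covers smaller $k$.

\begin{lemma}[Removing One Sample Index]\label{lem:stack}
Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors. Let $\mathcal L$ be a linear map from $\R^{d\times d^{s-1}}$ to matrices with at most $d^{2t}$ columns. Let $\mathcal L_{\rm samp}$ be the vertical stack of $\mathcal L(\Phi_1),\dots,\mathcal L(\Phi_n)$, and let $\mathcal L_{\rm free}$ be the vertical stack of $\mathcal L(E)$ over all matrix units $E$. Then
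\[
\Ln{\mathcal L_{\rm samp}}\lesssim\sqrt n\,\|\mathcal L_{\rm free}\|+\sqrt\ell\,\Ln{\mathcal L(\Phi_1)} .
\]
\end{lemma}

\begin{proof}
Let $W_i=\mathcal L(\Phi_i)^\top\mathcal L(\Phi_i)$, so that $\|\mathcal L_{\rm samp}\|^2=\|\sum_iW_i\|$. For a vector $v$, applying~\eqref{eq:cov} to each coordinate of $\mathcal L(\Phi_i)v$ gives
\[
v^\top(\E W_i)v\le s!\sum_E|\mathcal L(E)v|^2=s!\,|\mathcal L_{\rm free}v|^2 .
\]
Now use Lemma~\ref{lem:rosenthal} with $q=\ell$. Bounding the maximum by a sum costs a factor $n^{1/\ell}\le e$.
\end{proof}

The next proof applies this lemma once for each index of a matrix chaos. Iterations of this kind go back to Haagerup and Pisier~\cite{HP}; see~\cite{BLNH} for a general treatment.

\begin{lemma}[Bounding the Off-Diagonal Part]\label{lem:offdiag}
There is a number $\Lambda=\Lambda(X)\ge0$ such that $\Lambda^2|c|^4-\|B(c)\|_F^2$ is a sum of squares of quadratic forms in $c$, and such that, for independent $N(0,I_d)$ rows,
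\[
\E\Lambda^2\lesssim n^2+nd^s\ell^{s+1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the sum of squares.} Put $\Psi_{ij}=\Phi_i\Phi_j^\top+\Phi_j\Phi_i^\top$, so that $B(c)=\sum_{i<j}c_ic_j\Psi_{ij}$. Define an $n^2\times n^2$ matrix $N$ by
\[
N_{(i_1,i_3),(i_2,i_4)}=\Tr\big(\Phi_{i_1}\Phi_{i_2}^\top\Phi_{i_3}\Phi_{i_4}^\top\big)
\]
if $i_1,\dots,i_4$ are distinct, and by zero otherwise. Expand $\|B(c)\|_F^2$ according to whether the two index pairs are disjoint. This gives
\[
\|B(c)\|_F^2=(c\otimes c)^\top N(c\otimes c)+\sum_jc_j^2\Big\|\sum_{i\ne j}c_i\Psi_{ij}\Big\|_F^2-\sum_{i<j}c_i^2c_j^2\|\Psi_{ij}\|_F^2 ,
\]
because the middle sum counts pairs sharing one index once and identical pairs twice. Let $M_j$ be the matrix whose rows are the vectorized products $\Phi_i\Phi_j^\top$, $i\ne j$. Then $4\|M_j\|^2|c|^2-\|\sum_{i\ne j}c_i\Psi_{ij}\|_F^2$ is a nonnegative quadratic form in $c$. Likewise, $\|N\||c|^4-(c\otimes c)^\top N(c\otimes c)$ is a nonnegative quadratic form evaluated at $c\otimes c$. The first claim therefore holds with
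\[
\Lambda^2=\|N\|+4\max_j\|M_j\|^2 .
\]

\emph{Step 2: the matrices $M_j$.} Condition on $\Phi_j$, and apply Lemma~\ref{lem:stack} to the map that sends $Y$ to $Y\Phi_j^\top$, written as a row vector. Here $\|\mathcal L_{\rm free}\|=\|\Phi_j\|\le\|\Phi_j\|_F$. By~\eqref{eq:cov}, the conditional expectation of $\|\Phi_i\Phi_j^\top\|_F^2$ is at most $s!\,d\,\|\Phi_j\|_F^2$. Hypercontractivity and integration over $\Phi_j$ give
\[
\Ln{M_j}\lesssim\big(\sqrt n+\ell^{(s+1)/2}\sqrt d\big)d^{s/2}.
\]
Since $n^{1/\ell}\le e$ and $d\le n$, we obtain $\E\max_j\|M_j\|^2\lesssim nd^s\ell^{s+1}$.

\emph{Step 3: decoupling.} Take four independent samples $(\Phi^{(r)}_i)_{i\in[n]}$, $r\in[4]$. Let $N'$ be defined like $N$, with the $r$th factor drawn from the $r$th sample and with no restriction on the indices. Color $[n]$ uniformly at random by $\chi:[n]\to[4]$, and let $N^\chi$ retain those entries of $N$ for which $\chi(i_r)=r$ for all $r$. Then $N=4^4\,\E_\chi N^\chi$. For fixed $\chi$, the retained block has the law of a submatrix of $N'$. Hence $\E\|N\|\le4^4\Ln{N'}$.

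For $J\subseteq[4]$, let $N^J$ be the matrix with entries
\[
\Tr(Y_1Y_2^\top Y_3Y_4^\top)=\sum_{a,a',b,b'}(Y_1)_{ab}(Y_2)_{a'b}(Y_3)_{a'b'}(Y_4)_{ab'},
\]
where $Y_r$ ranges over the matrix units for $r\in J$, and $Y_r=\Phi_1^{(r)}$ for $r\notin J$. Positions $1$ and $3$ index its rows, and positions $2$ and $4$ index its columns. Apply Lemma~\ref{lem:stack} to the four positions of $N'$ in turn. At each step, condition on the other positions, transpose if the position indexes columns, and use Minkowski's inequality to remove the conditioning. All intermediate matrices have at most $d^{2t}$ rows and columns. We obtain
\begin{equation}\label{eq:iterate}
\Ln{N'}\lesssim\sum_{J\subseteq[4]}n^{|J|/2}\,\ell^{(4-|J|)/2}\,\Ln{N^J}.
\end{equation}

\emph{Step 4: the matrices $N^J$.} The trace is invariant under the permutations $(12)(34)$, $(13)(24)$, and $(14)(23)$ of the positions, and each of them preserves or exchanges rows and columns. Seven cases remain. The following table identifies $N^J$ up to transposition and reordering of rows and columns.
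\[
\begin{array}{c|c|c}
J&N^J&\text{bound on }\Ln{N^J}\text{, up to a constant}\\ \hline
\{1,2,3,4\}&I&1\\
\{1,2,3\}&I\otimes\mathrm{vec}(Y_4)&d^{s/2}\\
\{1,3\}&\mathrm{vec}(Y_2)\otimes\mathrm{vec}(Y_4)&d^s\\
\{1,2\}&I\otimes Y_4Y_3^\top&d^s\\
\{1,4\}&I\otimes Y_2^\top Y_3&d^s\\
\{1\}&\mathrm{vec}(Y_4Y_3^\top Y_2)&\ell^{s/2}d^s\\
\emptyset&\ip{Y_1}{Y_4Y_3^\top Y_2}&\ell^sd^s
\end{array}
\]
In the first five cases, the norm is at most the product of the Frobenius norms of the random factors, and we use~\eqref{eq:cov}. In the sixth, each entry of $Y_4Y_3^\top Y_2$ is a linear form in $Y_3$, and~\eqref{eq:cov} gives
\[
\E_{Y_3}\|Y_4Y_3^\top Y_2\|_F^2\le s!\,\|Y_4\|_F^2\|Y_2\|_F^2 .
\]
Hypercontractivity in $Y_3$ yields the stated bound. The seventh case follows from the sixth by the same argument in $Y_1$. Substituting into~\eqref{eq:iterate},
\[
\Ln{N'}\lesssim n^2+n^{3/2}\ell^{1/2}d^{s/2}+n\ell d^s+n^{1/2}\ell^{(s+3)/2}d^s+\ell^{s+2}d^s\lesssim n^2+nd^s\ell^{s+1}.
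\]
Here the second term is the geometric mean of the first and third, and $\ell\lesssim n$.
\end{proof}

The next two lemmas are deterministic. In both, $R=d+\max_i|x_i|^2$ and $y_i=\ip{x_i}{z}$.

\begin{lemma}[Many Samples Selected]\label{lem:many}
For every $X$ and $2\le s\le t$, with $\Lambda$ as in Lemma~\ref{lem:offdiag},
\[
\kn X^2\lesssim k\Big(1+(\Lambda/k)^{1/s}+R\,k^{-1/(s-1)}\Big).
\]
\end{lemma}

\begin{proof}
Fix $\pE$. On polynomials of degree at most $2t$, the form $(P,Q)\mapsto\pE[PQ]$ is positive semidefinite. Thus $\pn P=(\pE P^2)^{1/2}$ is a seminorm, the Cauchy--Schwarz inequality holds, and $\pE P\le\pn P$. Also $\pn{\sum_iw_i^2}=k$.

If univariate polynomials of degree at most $2t-2$ satisfy $0\le\varphi\le\psi$ on $\R$, then
\begin{equation}\label{eq:mono}
\Big\|\sum_iw_i^2\varphi(y_i)\Big\|_\sim\le\Big\|\sum_iw_i^2\psi(y_i)\Big\|_\sim .
\end{equation}
Indeed, $\psi-\varphi$ and $\psi+\varphi$ are nonnegative and univariate, so they are sums of squares. The difference of the squares of the two polynomials in~\eqref{eq:mono} is then a product of two sums of squares, of total degree at most $4t$.

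Put $F_j=\sum_iw_i^2y_i^{2j}$ and $b=\max\{1,(\pn{F_{s-1}}/k)^{1/(s-1)}\}$. For $0\le j\le s-1$ we have $y^{2j}\le b^j+y^{2s-2}/b^{s-1-j}$ on $\R$. Hence~\eqref{eq:mono} gives
\begin{equation}\label{eq:Fj}
\pE F_j\le\pn{F_j}\le2kb^j .
\end{equation}
The objective in Definition~\ref{def:cert} is $\pE F_1\le2kb$, so it remains to bound $b$.

Let $U=\sum_iw_i^2y_i^{s-2}\He_s(y_i)$. The polynomial $2y^{s-2}\He_s(y)-y^{2s-2}$ is monic of even degree, so it is bounded below. By~\eqref{eq:mono}, $\pn{F_{s-1}}\le2\pn U+Ck$. Thus either $b\lesssim1$, and we are done, or
\begin{equation}\label{eq:Ulower}
kb^{s-1}\le4\pn U .
\end{equation}

Now take $c_i=w_iy_i^{s-2}$, so that $|c|^2=F_{s-2}$ and $\sum_ic_i^2y_i^2=F_{s-1}$. By~\eqref{eq:hermite}, $U$ equals $\ip{A(c)^\top z}{z^{\otimes(s-1)}}$ modulo the constraints. By Lagrange's identity, $|A(c)^\top z|^2|z|^{2s-2}$ minus the square of this inner product is a sum of squares of degree $4s-2$. Together with~\eqref{eq:split}, this gives
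\[
\pn U^2\le\pE|A(c)^\top z|^2=\pE\ip{B(c)}{zz^\top}+\pE\sum_ic_i^2|\Phi_i^\top z|^2 .
\]
For the first term, Cauchy--Schwarz, Lemma~\ref{lem:offdiag}, and~\eqref{eq:Fj} give
\[
\pE\ip{B(c)}{zz^\top}\le\big(\pE\|B(c)\|_F^2\big)^{1/2}\le\Lambda\pn{F_{s-2}}\le2\Lambda kb^{s-2}.
\]
The sum of squares used here has degree $4s-4$ in $(w,z)$. By~\eqref{eq:size} and~\eqref{eq:Fj}, the second term is at most $CR^{s-1}\pE(F_{s-1}+F_{s-2})\le4CR^{s-1}kb^{s-1}$. Comparing with~\eqref{eq:Ulower},
\[
k^2b^{2s-2}\lesssim\Lambda kb^{s-2}+R^{s-1}kb^{s-1}.
\]
Therefore $b^s\lesssim\Lambda/k$ or $b^{s-1}\lesssim R^{s-1}/k$, as required.
\end{proof}

\begin{lemma}[Few Samples Selected]\label{lem:few}
For every $X$, we have $\kn X^2\le R+k\kappa$, where $\kappa=\max_{i\ne j}|\ip{x_i}{x_j}|$.
\end{lemma}

\begin{proof}
Fix $\pE$, and put $c_i=w_iy_i$ and $F=|c|^2$. Modulo the constraints, $F=\ip{\sum_ic_ix_i}{z}$ and $c_ic_j=(w_jc_i)(w_ic_j)$. Hence
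\[
(\pE F)^2\le\pE\Big|\sum_ic_ix_i\Big|^2\le R\,\pE F+\frac\kappa2\sum_{i\ne j}\pE\big[w_j^2c_i^2+w_i^2c_j^2\big]\le(R+k\kappa)\,\pE F .\qedhere
\]
\end{proof}

We can now combine the two ranges of $k$.

\begin{theorem}[Certification Guarantee]\label{thm:cert}
Let $3\le d\le n\le d^t$ and $k=\eta n\in[n]$. Every $X\in\R^{n\times d}$ satisfies $S_k(X)\le\kn X^2/n$. If the rows of $X$ are independent, centered, and $\sigma$-sub-Gaussian, then with probability at least $1-2e^{-d}$,
\[
\frac1n\kn X^2\le C_t\,\sigma^2\Big(\frac dn+\rho\log n\Big),
\]
where $\rho$ is defined in~\eqref{eq:rho}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic} and Lemma~\ref{lem:talagrand} with $u=\sqrt d$, it suffices to prove $\E\kn X^2/n\lesssim d/n+\rho\log n$ for $N(0,I_d)$ rows. Since $\log n\lesssim d$, standard Gaussian tail bounds give $\E R\lesssim d$ and $\E\kappa\lesssim\sqrt{d\log n}$. We will use that, for every $s$,
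\begin{equation}\label{eq:rhos}
\rho_s\ge\eta^{1-1/s}(d^s/n)^{1/(2s)}=\eta\sqrt d\,(\sqrt n/k)^{1/s},
\end{equation}
with equality when $n\le d^s$.

Suppose that $k\le\sqrt n$. Then $\rho\ge\eta\sqrt d$ by~\eqref{eq:rhos}, and the claim follows from Lemma~\ref{lem:few}.

Suppose that $k>\sqrt n$. Choose $2\le r\le t$ with $d^{r-1}\le n\le d^r$. The sequence $\rho_s$ is nonincreasing for $s\le r-1$ and, by~\eqref{eq:rhos}, increasing for $s\ge r$. So $\rho=\rho_s$ for some $s\in\{r-1,r\}$, and in particular $n\ge d^{s-1}$. If $s=1$, then $\rho=1$, and we use $\E\|X\|^2\lesssim n$. Otherwise Lemmas~\ref{lem:offdiag} and~\ref{lem:many} and Jensen's inequality give
\[
\frac1n\E\kn X^2\lesssim\eta+\eta^{1-1/s}\Big(1+\frac{d^s\ell^{s+1}}n\Big)^{1/(2s)}+\eta\,d\,k^{-1/(s-1)} .
\]
The first two terms are $O(\rho_s\log n)$. For the third, $\sqrt d\le(\sqrt n)^{1/(s-1)}$ and $k>\sqrt n$ imply
\[
\eta\,d\,k^{-1/(s-1)}\le\eta\sqrt d\,(\sqrt n/k)^{1/(s-1)}\le\eta\sqrt d\,(\sqrt n/k)^{1/s}\le\rho_s .\qedhere
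\]
\end{proof}

\begin{remark}
The features of order $s\ge3$ are what take the bound below $\sqrt\eta$. For $s=2$ we have $\Phi_i=x_ix_i^\top-I$, and the coefficients $c_i=\ip{x_i}{v}^2-1$, for a fixed unit vector $v$, give $\|A(c)\|\gtrsim\sqrt n\,|c|$ with high probability. An argument that bounds $\|A(\mathbf 1_T)\|/n$ using only $|\mathbf 1_T|=\sqrt k$ therefore stops at $\sqrt\eta$, whichever Schatten norm it uses.
\end{remark}

Running the certificate for every $k$ bounds all order statistics of the projections. In particular, it bounds moments whose order is not an even integer.

\begin{corollary}[Certifying the $2\to p$ Norm]\label{cor:norm}
Let $X$ be random as in Theorem~\ref{thm:cert}, with $d^{t-1}\le n\le d^t$, and let $2t-2\le p\le2t$. With probability at least $1-2ne^{-d}$, one can certify in time $n^{O(t)}$ that
\[
\max_{|z|=1}\sum_i|\ip{x_i}{z}|^p\lesssim(\log n)^{p/2+1}\Big(d^{p/2}+n\,(d^t/n)^{(p-2t+2)/4}\Big).
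\]
\end{corollary}

\begin{proof}
The $k$th largest value of $\ip{x_i}{z}^2$ is at most $\kn X^2/k$, so $\sum_{k=1}^n(\kn X^2/k)^{p/2}$ is always a valid bound. By a union bound, $\kn X^2/k\lesssim d/k+(\rho/\eta)\log n$ for all $k$, where $\eta=k/n$. With $\lambda=p/2-t+1\in[0,1]$,
\[
(\rho/\eta)^{p/2}\le(\rho_{t-1}/\eta)^{(1-\lambda)(t-1)}(\rho_t/\eta)^{\lambda t}=\frac nk\,(d^t/n)^{\lambda/2}.
\]
Summing over $k$ finishes the proof.
\end{proof}

For $p=5$ and $n=d^{5/2}$, this gives $\widetilde O(d^{21/8})$. Interpolating between the fourth and sixth moment certificates gives $\widetilde O(d^{11/4})$.

\section{A Discussion of Optimality}\label{sec:lower}

The rate $\rho$ can be much larger than the true value of $S_k$, and it is natural to ask whether a better algorithm could close the gap. We give evidence that it could not. The construction follows the moment-matching method of~\cite{DKS}, which was also used for the first threshold in~\cite{DHPTb}. We hide about $\eta n$ points at distance $a$ in a random direction. The remaining points can cancel their first $2t-2$ moments as long as $\eta a^{2t-2}$ is small. The hidden points are arranged to cancel their own moment of order $2t-1$. The moment of order $2t$ then goes undetected as long as $n\eta^2a^{4t}\ll d^t$.

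Let $\mathbb P_0$ be the law of $n$ independent $N(0,I_d)$ vectors. For a law $\nu$ on $\R$ with finite moments, let $\mathbb P_\nu$ be the following law. Draw a uniform unit vector $v$. Then draw $n$ independent vectors, each with law $\nu$ along $v$ and an independent standard Gaussian component orthogonal to $v$. Write $h_j=\He_j/\sqrt{j!}$ and $\widehat\nu_j=\int h_j\,d\nu$. We use the following formula~\cite[Lemma 6.4]{MW}, which comes from expanding in the product Hermite basis.

\begin{lemma}[\cite{MW}]\label{lem:mw}
Let $v,v'$ be independent uniform unit vectors in $\R^d$. Then
\[
\sup_{\deg f\le D}\frac{(\E_{\mathbb P_\nu}f)^2}{\E_{\mathbb P_0}f^2}=\sum_{j=0}^D\E\ip v{v'}^j\sum_{\substack{\alpha\in\mathbb Z_{\ge0}^n\\ \alpha_1+\dots+\alpha_n=j}}\ \prod_{i=1}^n\widehat\nu_{\alpha_i}^{\,2}.
\]
\end{lemma}

\begin{theorem}[Low-Degree Lower Bound]\label{thm:lower}
There is a constant $c_t>0$ with the following property. Let $d^{t-1}\le n\le d^t$, $0<\eta\le1$, and $D\ge1$. Put $a=\sqrt{c_t\rho/(\eta D)}$, and suppose that $a^2\ge2$. Then there is a law $\nu=(1-\eta/2)\nu_{\rm in}+(\eta/2)\nu_{\rm out}$ such that:
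\begin{enumerate}[(a)]
\item the law $\nu_{\rm out}$ is supported on $\{|y|\ge a\}$;
\item the law $\nu_{\rm in}$ has density between $1/2$ and $2$ with respect to $N(0,1)$, mean at least $\eta a/3$ in absolute value, and variance at most $1-\eta a^2/4$;
\item every polynomial $f$ of degree at most $D$ satisfies $|\E_{\mathbb P_\nu}f-\E_{\mathbb P_0}f|\le D^{-1}\sqrt{\operatorname{Var}_{\mathbb P_0}f}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\epsilon=\eta/2$, and let $\mathsf g$ be the standard Gaussian measure on $\R$. Let $\zeta$ equal $-2$ with probability $1/(2^{2t-1}+1)$ and $1$ otherwise. Then $\E\zeta^{2t-1}=0$ and $\E\zeta\ge2/3$. Take $\nu_{\rm out}$ to be the law of $a\zeta$, which gives (a). Put $b_j=\E h_j(a\zeta)$. The leading term of $b_{2t-1}$ vanishes, so $|b_j|\lesssim a^{2t-2}$ for all $j\le2t-1$.

The functions $h_0,\dots,h_{2t-1}$ are linearly independent on $[-1,1]$. Hence there are bounded functions $\psi_0,\dots,\psi_{2t-1}$, depending only on $t$, with $\int\psi_ih_j\,d\mathsf g=\mathbf 1\{i=j\}$ for $i,j\le2t-1$. Define
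\[
\psi=\sum_{j=0}^{2t-1}b_j\psi_j,\qquad d\nu_{\rm in}=\frac{1-\epsilon\psi}{1-\epsilon}\,d\mathsf g .
\]
The first term in~\eqref{eq:three} gives $\eta a^{2t-2}\le c_t^{\,t-1}$. For small $c_t$ we therefore have $\epsilon\le1/4$ and $|\epsilon\psi|\le1/4$. As $\int\psi\,d\mathsf g=b_0=1$, the measure $\nu_{\rm in}$ is a probability law with density in $[1/2,2]$. By construction,
\[
\widehat\nu_j=\epsilon\Big(b_j-\int\psi h_j\,d\mathsf g\Big)\quad(j\ge1),\qquad\text{so}\quad\widehat\nu_1=\dots=\widehat\nu_{2t-1}=0 .
\]
In particular, $\nu$ has mean $0$ and second moment $1$. Thus $\nu_{\rm in}$ has mean $-\epsilon a\,\E\zeta/(1-\epsilon)$ and second moment at most $(1-\epsilon a^2)/(1-\epsilon)\le1-\eta a^2/4$. This proves (b).

For (c), the formula $\He_j(y)=\E(y+\mathrm ig)^j$ with $g\sim N(0,1)$ gives $|\He_j(y)|\le(|y|+\sqrt j)^j$. Since $j!\ge(j/e)^j$, we get $|h_j(y)|\le(5a)^j$ for $|y|\le2a$. Also $|\int\psi h_j\,d\mathsf g|\le\|\psi\|_\infty\lesssim a^{2t-2}$. Hence $|\widehat\nu_j|\le C\eta(5a)^j$ for $j\ge2t$, with $C$ independent of $j$ and $c_t$. The last two terms in~\eqref{eq:three} give
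\[
\theta:=25a^2\sqrt{D/d}\le\frac{25c_t}{\sqrt D}\min\big\{1,(\eta^2n)^{-1/(2t)}\big\}\le\frac12 .
\]
For $j\le D$ we have $0\le\E\ip v{v'}^j\le(D/d)^{j/2}$. So the quantity in Lemma~\ref{lem:mw} is at most
\[
\Big(1+\sum_{j\ge2t}\widehat\nu_j^{\,2}(D/d)^{j/2}\Big)^n\le\exp\big(2C^2n\eta^2\theta^{2t}\big)\le\exp\big(2C^2(25c_t)^{2t}D^{-t}\big)\le1+D^{-2}
\]
for small $c_t$. That quantity is the squared norm of the functional $f\mapsto\E_{\mathbb P_\nu}f$ on the polynomials of degree at most $D$ in $L^2(\mathbb P_0)$. The constants account for $1$ of it, so its norm on centered polynomials is at most $D^{-1}$.
\end{proof}

In the next statement, a covariance estimate $\widehat\Sigma$ has \emph{relative error} $\delta$ if $(1-\delta)\Sigma\preceq\widehat\Sigma\preceq(1+\delta)\Sigma$. The estimators are only required to work for distributions that are $\sigma_0$-sub-Gaussian both before and after whitening, where $\sigma_0$ is an absolute constant.

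\begin{corollary}[Consequences for Certification and Estimation]\label{cor:lower}
In the setting of Theorem~\ref{thm:lower}, let $k=\eta n\ge\sqrt d$ and $d\to\infty$. Each of the following, if it succeeds with probability $0.9$, yields a test between $\mathbb P_0$ and $\mathbb P_\nu$ that is correct with probability $0.9-o(1)$ under both laws:
\begin{enumerate}[(a)]
\item a certificate whose output on Gaussian matrices is less than $c_t\rho/(4D)$;
\item a mean estimator for $\eta$-corrupted samples with error less than $\frac16\sqrt{c_t\eta\rho/D}$;
\item a covariance estimator for $\eta$-corrupted samples with relative error less than $c_t\rho/(8D)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The three thresholds are $\eta a^2/4$, $\eta a/6$, and $\eta a^2/8$. Under $\mathbb P_\nu$, the number of points drawn from $\nu_{\rm out}$ lies in $[k/4,k]$ with probability at least $1-2e^{-k/16}$. On this event $S_k\ge\eta a^2/4$, which proves (a). On the same event, the data are an $\eta$-corrupted sample from the distribution with law $\nu_{\rm in}$ along $v$. The density bounds on $\nu_{\rm in}$ show that this distribution is $O(1)$-sub-Gaussian and has covariance at least $I/2$. For (b), compare $|\widehat\mu|$ with $\eta a/6$. For (c), compare the least eigenvalue of $\widehat\Sigma$ with $1-\eta a^2/8$.
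\end{proof}

\begin{remark}
The two side conditions lose nothing. If $\eta n<\sqrt d$, then $\rho\le\eta\sqrt d\le d/n$. If $a^2<2$, then $\rho\lesssim D\eta$. In both cases our upper bounds are within a factor $O(D\log n)$ of unconditional limits. These are the true value $S_k\gtrsim d/n+\eta$ for Gaussian matrices, and the minimax error $\sqrt{d/n}+\eta$ for both estimation problems~\cite{CGR}.

Corollary~\ref{cor:norm} is sharp in the same sense. At $\eta=(n/d^t)^{(t-1)/2}$ we have $\rho/\eta=(d^t/n)^{1/2}$. If $a^2\ge2$, the hidden points contribute at least $\eta na^p/4\gtrsim D^{-p/2}n(d^t/n)^{(p-2t+2)/4}$ in the direction $v$. Otherwise the bound is within powers of $D$ and $\log n$ of the true value, which is of order $n+d^{p/2}$.
\end{remark}

\begin{remark}
A bound such as Theorem~\ref{thm:lower}(c), with $D$ a power of $\log n$, is commonly taken as evidence that no efficient test exists~\cite{KWB}. It is not a proof of that statement, and the inference is known to fail for some problems~\cite{JV}.
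\end{remark}

\section{Application to Robust Estimation}\label{sec:est}

Let $X_1,\dots,X_n$ be independent samples from a distribution with mean $\mu$ and covariance $\Sigma$, and let $Y_1,\dots,Y_n$ be an $\eta$-corruption of them. The objective in Definition~\ref{def:cert} is a sum of nonnegative terms, one for each sample. These terms can serve as the scores in a filter. Algorithm~\ref{alg:filter} lowers the weights of high-scoring points until the weighted data pass the certificate. Its threshold is
\[
\beta=C_0(d+n\rho\log n),
\]
where $C_0$ is a sufficiently large constant depending on $t$ and $\sigma$.

\begin{algorithm}[h]
\caption{Filtering with the Sparse Singular Value Certificate}\label{alg:filter}
\begin{algorithmic}[1]
\Procedure{Filter}{$Y_1,\dots,Y_n$, $k$, $\beta$, mode}
\State Set $\pi_i=1$ for all $i\in[n]$
\Loop
\State In mean mode, set $\widehat\mu=\sum_i\pi_iY_i/\sum_i\pi_i$ and $Z_i=Y_i-\widehat\mu$
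\State In covariance mode, set $\widehat\Sigma=\frac1n\sum_i\pi_iY_iY_i^\top$ and $Z_i=\widehat\Sigma^{-1/2}Y_i$
\State Find $\pE$ maximizing $V=\sum_i\pi_i\tau_i$, where $\tau_i=\pE[w_i^2\ip{Z_i}{z}^2]$ \Comment{Definition~\ref{def:pe}}
\If{$V\le10\beta$} \Return $\widehat\mu$ or $\widehat\Sigma$ \EndIf
\State Set $\pi_i\gets\pi_i(1-\tau_i/\tau_{\max})$ for all $i$, where $\tau_{\max}=\max\{\tau_j:\pi_j>0\}$
\EndLoop
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Estimation Guarantee]\label{thm:est}
Let $3\le d\le n\le d^t$ and $\eta=k/n\le1/20$. Given $\eta$, $\sigma$, and the corrupted sample, the following estimates can be computed in time $n^{O(t)}$. Each guarantee holds with probability $1-O(e^{-d})$.
\begin{enumerate}[(a)]
\item If $X_1$ is $\sigma$-sub-Gaussian, an estimate $\widehat\mu$ with
\[
|\widehat\mu-\mu|\lesssim\sqrt{d/n}+\sqrt{\eta\rho\log n}.
\]
\item If $\Sigma\succ0$, $\Sigma^{-1/2}X_1$ is $\sigma$-sub-Gaussian, and $\delta=\sqrt{d/n}+\rho\log n$ is below a small constant, an estimate $\widehat\Sigma$ with relative error $O(\delta)$. In this case the bound in (a) can also be achieved for $|\Sigma^{-1/2}(\widehat\mu-\mu)|$.
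\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal B$ be the set of replaced indices and $\mathcal G$ its complement. In both modes we maintain the invariant
\begin{equation}\label{eq:inv}
\sum_{i\in\mathcal G}(1-\pi_i)\le\sum_{i\in\mathcal B}(1-\pi_i)\le k .
\end{equation}
It holds initially, and an update preserves it if $\sum_{\mathcal G}\pi_i\tau_i\le V/2$. Every update sets a new weight to zero, so~\eqref{eq:inv} limits the number of updates to $2k$.

Put $q_i=1-\pi_i$ on $\mathcal G$ and $q_i=1$ on $\mathcal B$. Under~\eqref{eq:inv}, we have $q\in[0,1]^n$ and $\sum_iq_i\le2k$. Note also that $V$ is the squared seminorm $\kn\cdot^2$ of the matrix with rows $\sqrt{\pi_i}Z_i$. So for any matrix $\Xi$ with rows $\xi_i$ and $\kn\Xi^2\le\beta$, Lemma~\ref{lem:basic} gives
\begin{equation}\label{eq:two}
\sum_iq_i\xi_i\xi_i^\top\preceq2\beta I,\qquad\sum_{i\in\mathcal B}\pi_iZ_iZ_i^\top\preceq VI .
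\end{equation}

(a) Let $\xi_i=X_i-\mu$, with average $\bar\xi$. By Theorem~\ref{thm:cert} and the usual bound for a sub-Gaussian mean, with the stated probability,
\begin{equation}\label{eq:good}
\kn\Xi^2\le\beta,\qquad n|\bar\xi|^2\le Cd\le\beta .
\end{equation}
The rest of the argument is deterministic. From $\sum_i\pi_iZ_i=0$ we get
\[
\Big(\sum_{i\in\mathcal G}\pi_i\Big)(\widehat\mu-\mu)=n\bar\xi-\sum_iq_i\xi_i+\sum_{i\in\mathcal B}\pi_iZ_i .
\]
The weight on the left is at least $n-2k\ge n/2$. Cauchy--Schwarz and~\eqref{eq:two} yield
\begin{equation}\label{eq:err}
|\widehat\mu-\mu|\le2|\bar\xi|+\frac{4\sqrt{k\beta}+2\sqrt{kV}}n .
\end{equation}
Consequently $k|\widehat\mu-\mu|^2\le12\eta\beta+48\eta^2\beta+12\eta^2V\le\beta+0.03V$. By Lemma~\ref{lem:basic},
\[
\sum_{i\in\mathcal G}\pi_i\tau_i\le\kn{\Xi+\mathbf 1(\mu-\widehat\mu)^\top}^2\le2\beta+2k|\widehat\mu-\mu|^2\le4\beta+0.06V .
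\]
This is less than $V/2$ when $V>10\beta$, so the invariant is preserved. At termination, \eqref{eq:err} gives $|\widehat\mu-\mu|\lesssim\sqrt{d/n}+\sqrt{\eta\beta/n}$, which is the claim.

(b) Replace the data by the differences $(Y_{2i-1}-Y_{2i})/\sqrt2$. At most $k$ of them are corrupted. The clean differences are centered, have covariance $\Sigma$, and satisfy the same sub-Gaussian condition. This changes $n$, $\eta$, and $\rho$ by constant factors, and $\lfloor n/2\rfloor\ge d$ since $\delta$ is small. We may thus assume $\mu=0$ while estimating $\Sigma$.

Let $\xi_i=\Sigma^{-1/2}X_i$. By Theorem~\ref{thm:cert} and~\cite[Theorem 4.6.1]{Ver}, with the stated probability, $\kn\Xi^2\le\beta$ and $\|\frac1n\sum_i\xi_i\xi_i^\top-I\|\lesssim\sqrt{d/n}$. Let $\Sigma_{\mathcal G}=\frac1n\sum_{\mathcal G}\pi_iX_iX_i^\top$. Since $\beta/n\lesssim\delta$, the first part of~\eqref{eq:two} gives
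\[
(1-C\delta)\Sigma\preceq\Sigma_{\mathcal G}\preceq(1+C\delta)\Sigma .
\]
In particular $\widehat\Sigma\succeq\Sigma_{\mathcal G}\succeq\Sigma/2$. By Lemma~\ref{lem:basic},
\[
\sum_{i\in\mathcal G}\pi_i\tau_i\le\kn{\Xi\,\Sigma^{1/2}\widehat\Sigma^{-1/2}}^2\le2\beta ,
\]
so the invariant is again preserved. At termination, the second part of~\eqref{eq:two} gives $0\preceq\widehat\Sigma-\Sigma_{\mathcal G}\preceq(10\beta/n)\widehat\Sigma$. Hence $\widehat\Sigma$ has relative error $O(\delta)$.

For the last claim, run mean mode on the original points multiplied by $\widehat\Sigma^{-1/2}$, and multiply the output by $\widehat\Sigma^{1/2}$. The vectors $\Sigma^{-1/2}(X_i-\mu)$ satisfy~\eqref{eq:good} with the stated probability. By Lemma~\ref{lem:basic}, the vectors $\widehat\Sigma^{-1/2}(X_i-\mu)$ then satisfy it with doubled constants, even though $\widehat\Sigma$ depends on the data. The deterministic part of (a) applies.
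\end{proof}

\begin{remark}
To obtain~\eqref{eq:samples}, let $1/\eta$ be polynomial in $d$ and ignore logarithms. The inequality $\eta\rho_j\le\gamma^2$ holds exactly when $\gamma\ge\eta^{1-1/(2j)}$ and $n\ge\eta^{-2}(d\eta^4/\gamma^4)^j$. In the stated range of $\gamma$, the first condition means $j\ge s$. If $d\eta^4\ge\gamma^4$, the cheapest choice is $j=s$. Otherwise the requirement for $j=s$ already follows from $n\ge d/\gamma^2$.
\end{remark}

\section{Conclusion}
We identified the best efficiently certifiable bound on the sparse singular values of a sub-Gaussian matrix, for every sparsity level and every polynomial sample size. The same rate governs robust estimation of sub-Gaussian means and covariances. The upper and lower bounds differ by logarithmic factors, and the lower bounds concern low-degree polynomials. The logarithmic gap matters mainly when $\eta$ is a constant or decays slowly, and we have not closed it. It would also be valuable to prove the lower bounds by a reduction from a standard hard problem, and to reach the same rates without solving a large semidefinite program.

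\end{document}
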